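\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Sample Complexity of Regression under the\\ Mean Absolute Percentage Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many observations are needed to learn a regression model under the Mean Absolute Percentage Error (MAPE). For linear models in dimension $d$, with bounded multiplicative noise, arbitrary inputs and a regression function whose magnitude varies by a factor $R$, the minimax excess risk from $N$ observations is of order $d\min(d,\log R)/N$. All bounds on the target can thus be removed, at the exact price of a factor $d$. For arbitrary classes that fit the data up to a given percentage error, we characterize learnability by a shattering dimension and a star number. In this second setting, linear models need exponentially many observations in $d$.
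\end{abstract}

\section{Introduction}
We consider a random pair $(X,Y)$ with $Y\neq0$, and we want to predict $Y$ from $X$ with a small relative error. The loss of a prediction $p$ and the risk of a predictor $g$ are
\[
l(p,y)=\frac{|p-y|}{|y|},\qquad L(g)=\E\, l(g(X),Y).
\]
De Myttenaere, Golden, Le Grand and Rossi \cite{mape15,mape16} proved that empirical risk minimization is consistent for this loss when $|Y|\geq\lambda>0$. For linear models clipped at $B$, their bounds give an excess risk of order $R\sqrt{d/N}$, up to logarithms, where $R=B/\lambda$. They also showed that the relevant VC-dimension is no larger than under the Mean Absolute Error (MAE), and they asked whether a truncated estimator could dispense with $\lambda$.

We address the finite sample form of this question: what does the range $R$ really cost, and which classes can be learned when it is unlimited? For linear models with independent multiplicative noise, the optimal rate is $d\min(d,\log R)/N$, with no logarithmic gap (Theorem \ref{th:rate}). It is reached in polynomial time, whereas every rule that clips a linear model pays $dR/N$. For a general class, we give a necessary and sufficient condition for learnability (Theorem \ref{th:char}). It implies that linear models need $e^{\Theta(d)}$ observations if their errors are small but not random. The MAPE can therefore be exponentially harder than the MAE, despite the comparison of VC-dimensions.

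Under the Mean Square Error (MSE), the range has no such cost: clipped least squares has expected excess risk $O(B^2d/N)$ for all input distributions \cite{mvz}, which sharpens \cite[Theorem 11.3]{gkkw}. Linear regression with multiplicative noise is studied in \cite{baby}, for Gaussian inputs and the Euclidean error on the coefficients. That error does not control the MAPE. Our problem is closer to learning with abstention \cite{rs,jiang}, since predicting $0$ costs $1$ while overestimating can cost arbitrarily much.

Section \ref{sec:setting} describes the linear setting. Section \ref{sec:practical} gives the learning rules, and Section \ref{sec:theory} contains the theorems and their proofs.

\section{General setting}\label{sec:setting}
The training set consists of $N$ independent copies $(X_i,Y_i)$ of $(X,Y)$. A \emph{rule} maps it to an arbitrary measurable predictor $\widehat g$. The excess risk is $\mathcal E(g)=L(g)-L^*$, where $L^*$ is the infimum of $L$ over all measurable functions. Until Section \ref{sec:classes}, we assume that $X\in\mathbb R^d$ and
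\begin{equation}\label{eq:model}
Y=g^*(X)\,\xi,\qquad g^*(x)=\ip wx,\qquad \lambda\leq|g^*(X)|\leq B,\qquad g^*(X)\neq0,
\end{equation}
with $\xi$ independent of $X$. Nothing else is assumed about $w$ or the law of $X$. We allow $\lambda=0$ and $B=\infty$, and we assume $R=B/\lambda\in[2,\infty]$.

The noise is \emph{$K$-regular} for some $K\geq2$. This means that $\xi\in[1/K,K]$, that $\xi$ has a density $f\leq K$ with $f\geq1/K$ on $[1-1/K,1+1/K]$, and that
\[
\psi(t)=\E|t/\xi-1|-\E|1/\xi-1|
\]
is minimal at $t=1$. The last condition only fixes the scale of $w$. It makes $g^*$ optimal, and $\mathcal E(g)=\E\,\psi(g(X)/g^*(X))$.

We have $\psi'(t)=\E(\xi^{-1}\operatorname{sign}(t-\xi))=\int_1^t2f(y)y^{-1}dy$. Hence $\psi$ is convex, $\psi'$ is bounded by $K$ and $2K^2$-Lipschitz, and
\begin{equation}\label{eq:slope}
\pm\psi'(1\pm s)\geq s/K\qquad(0\leq s\leq1/K).
\end{equation}
With $H(s)=\min(s^2,|s|)$, it follows that
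\begin{equation}\label{eq:huber}
cH(s)\leq\psi(1+s)\leq CH(s)\qquad(s\in\mathbb R).
\end{equation}
The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $N$, $d$, $\lambda$, $B$, $w$ or the law of $X$.

\section{Practical issues}\label{sec:practical}
\subsection{Optimization}
We use two rules. Both predict $0$ where the data do not establish the order of magnitude of the target.

\paragraph{Rule I: no bound on the target.}
Let $U_i=X_i/Y_i$. We minimize the empirical MAPE by linear programming, as in \cite{mape15}, with additional constraints:
\[
\widehat w\in\arg\min\Big\{\sum_{i=1}^N|\ip v{U_i}-1|\ :\ \max_i|\ip v{U_i}|\leq K\Big\}.
\]
Let $b(x)=\min\{\|a\|_2:\sum_ia_iU_i=x\}$, with $\min\emptyset=\infty$. For a large enough constant $A_0$ and $\rho=A_0\sqrt d$, the predictor is
\[
\widehat g(x)=\ip{\widehat w}x\;\I_{|\ip{\widehat w}x|\geq2\rho\, b(x)}.
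\]

\paragraph{Rule II: finite range.}
Let $R'=K^2R$, $T=8\lceil\log_2R'\rceil+1$, $m=\lfloor N/(2T)\rfloor$ and $A=8K^4$. We form $T$ disjoint blocks of $m$ observations and maintain a guess $u_t(x)$ of the magnitude of the target, starting from $u_1\equiv KB$.

In round $t$, sums range over block $t$. Given $x$, let $(a_i)$ minimize $\sum a_i^2u_t(X_i)^2$ subject to $\sum a_iX_i=x$, and put
\[
h_t(x)=\sum a_iY_i,\qquad\sigma_t(x)^2=\sum a_i^2Y_i^2.
\]
Thus $h_t$ is a weighted least squares prediction. If the constraint has no solution, put $h_t(x)=0$ and $\sigma_t(x)=\infty$. Then define, pointwise,
\[
u_{t+1}=\begin{cases}u_t/2&\text{if }|h_t|+A\sigma_t\leq u_t/2,\\2u_t&\text{otherwise,}\end{cases}
\qquad
p_t=h_t\,\I_{|h_t|\geq\max(2A\sigma_t,\,u_t/16)}.
\]
Let $p$ be the pointwise median of $p_1,\dots,p_T$, clipped to $[-KB,KB]$. On the unused observations, compute $W_i=p(X_i)/Y_i$ and choose
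\[
\widehat\beta\in\arg\min_{\beta\in\mathbb R}\sum_i|\beta W_i-1|\,\I_{|W_i|\leq2K^2}.
\]
The predictor is $\widehat g=\widehat\beta p$. It requires $T$ least squares fits and one weighted median.

Reweighting on fresh blocks is also used in \cite{baby}, and taking a median is a standard way to amplify confidence. The walk $u_t$ corrects its own mistakes, in the spirit of noisy binary search \cite{frpu}.

\subsection{An example where clipping fails}
The following variant of an argument of \cite{shamir} shows why the usual truncation is insufficient. Let $N\geq d\geq2$ and $4\leq R<\infty$. Take a basis $e_0,\dots,e_{d-1}$ and independent uniform signs $s_j$. Let $X=e_0+s_je_j$ with probability $1/(2N)$ for each $j\geq1$, and $X=e_0$ otherwise. Put $g^*(e_0)=B$ and $g^*(e_0+s_je_j)=\lambda$.

Suppose a rule outputs a linear function $g$, clipped to an interval containing $[\lambda,B]$. If $g(e_0)<B/2$, its excess risk is at least $\psi(1/2)/2$. Otherwise, each $j$ with $s_jg(e_j)\geq0$ contributes at least $\psi(R/2)/(2N)$. Point $j$ is unobserved with probability at least $1/2$, and $s_j$ is then independent of the data. So $P\{s_jg(e_j)\geq0\}\geq1/4$, and with probability at least $1/7$ this inequality holds for at least an eighth of the indices. For some choice of signs, the excess risk is therefore at least $c\min(1,dR/N)$ with probability at least $1/7$.

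\section{Theoretical issues}\label{sec:theory}
Our first goal is to show that the two rules above are optimal.

\begin{theorem}\label{th:rate}
For $N,d\geq1$ and $2\leq R\leq\infty$, let
\[
r_N=\min\left\{1,\frac{d\,\min(d,\log R)}{N}\right\}.
\]
\begin{enumerate}
\item[(a)] For every $K\geq2$ and $\delta\in(0,1)$, there is a rule, depending only on $K,\delta,\lambda,B$, such that
\[
P\{\mathcal E(\widehat g)\leq C\,r_N\}\geq1-\delta
\]
under every model \eqref{eq:model} with $K$-regular noise. Here $C=C(K,\delta)$.
\item[(b)] Fix a $K$-regular density $f$ such that $\sqrt f$ is Lipschitz on $\mathbb R$. For every rule, even one that knows $f$, there is a model \eqref{eq:model} with this noise and with $Y>0$ such that
\[
P\{\mathcal E(\widehat g)\geq c\,r_N\}\geq1/4.
\]
Here $c=c(K,f)>0$.
\end{enumerate}
\end{theorem}

An example for (b) is a suitable rescaling of the density proportional to $(y-1)^2(2-y)^2$ on $[1,2]$.

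For (a), the zero predictor has risk $1$, so we may assume that $r_N$ is below a small constant. We then use Rule I if $d\leq\log R$ and Rule II otherwise. They are analyzed in Sections \ref{sec:one} and \ref{sec:two}. Part (b) is proved in Section \ref{sec:lower}.

\subsection{Leverage scores}
We need a weighted form of the leave-one-out argument of \cite{fw,mvz}.

\begin{lemma}\label{lem:lev}
Let $(Z_i,\omega_i)_{0\leq i\leq m}$ be i.i.d.\ in $\mathbb R^d\times\mathbb R^+$. Let $a$ be the solution of least Euclidean norm of $\sum_{i=1}^ma_iZ_i=Z_0$. Put $S=\sum_{i=1}^ma_i^2\omega_i^2$, or $S=\infty$ if there is no solution. Then for every $\Lambda\geq0$,
\[
\E\min(1,S)\leq\frac{(2+4\Lambda^2)d}{m+1}+4\E(\omega_0^2\I_{\omega_0>\Lambda}).
\]
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projector of $\mathbb R^{m+1}$ onto $\{(\ip v{Z_i})_{0\leq i\leq m}:v\in\mathbb R^d\}$. Then $Z_0=\sum_{i\geq0}\Pi_{0i}Z_i$. If $\Pi_{00}<1$, the numbers $\Pi_{0i}/(1-\Pi_{00})$, $i\geq1$, solve the system. They have the form $\ip v{Z_i}$, so they give the solution of least norm. Separating the case $\Pi_{00}\geq1/2$, we obtain
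\[
\min(1,S)\leq2\Pi_{00}+4\sum_{i\geq0}\Pi_{0i}^2\omega_i^2.
\]
By exchangeability, the expectation is unchanged if we average over the rows of $\Pi$. We conclude using $\sum_j\Pi_{ji}^2=\Pi_{ii}\leq1$ and $\sum_i\Pi_{ii}\leq d$.
\end{proof}

\subsection{Upper bound for an unlimited range}\label{sec:one}
We show that Rule I has excess risk at most $Cd^2/N$. Condition on the training inputs and let $Z_i=X_i/g^*(X_i)=\xi_iU_i$. The vectors $t=(\ip{v-w}{Z_i})_i$, $v\in\mathbb R^d$, form a subspace $\mathcal T$ of dimension at most $d$. The objective at $v$, minus its value at $w$, is the convex function
\[
D(t)=\sum_i\big(|(1+t_i)/\xi_i-1|-|1/\xi_i-1|\big).
\]
Since $w$ is feasible, the vector $\widehat t$ associated with $\widehat w$ satisfies $D(\widehat t)\leq0$. The constraints give $\|\widehat t\|_\infty\leq K^2+1$. By \eqref{eq:huber}, $\E D(t)\geq c\|t\|_2^2$ for every fixed $t$ with $\|t\|_\infty\leq K^2+1$.

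Let $\tau=\rho/K$. If $\|\widehat t\|_2>\tau$, convexity gives $D(\tau\widehat t/\|\widehat t\|_2)\leq0$, so that
\[
\sup_{t\in\mathcal T,\ \|t\|_2\leq\tau}\big(\E D(t)-D(t)\big)\geq c\tau^2.
\]
This supremum is nonnegative, and each term of $D$ is $K$-Lipschitz and vanishes at $0$. By symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{lt}, its expectation is at most $4K\E\sup_t\sum_i\epsilon_it_i\leq4K\tau\sqrt d$, where the $\epsilon_i$ are independent uniform signs. For $A_0$ large, Markov's inequality gives $\|\widehat t\|_2\leq\tau$ with probability at least $1-\delta/2$.

On this event $\sum_i\ip{\widehat w-w}{U_i}^2\leq\rho^2$, so $|\ip{\widehat w-w}x|\leq\rho b(x)$ for all $x$. Where the linear prediction is kept, $|g^*|\geq\rho b$. Where it is replaced by $0$, $|g^*|\leq3\rho b$. In both cases,
\[
H(\widehat g/g^*-1)\leq\min\big(1,9\rho^2b^2/(g^*)^2\big).
\]
If $\sum a_iZ_i=X/g^*(X)$, then $b(X)\leq K\|a\|_2|g^*(X)|$. Lemma \ref{lem:lev} with $\omega_i=\Lambda=3K\rho$ therefore bounds the expectation of the right hand side, over $X$ and the training set, by $Cd^2/N$. Markov's inequality and \eqref{eq:huber} finish the proof.\qed

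\subsection{Upper bound for a finite range}\label{sec:two}
Let $\mu=\E\xi$ and $h=\mu g^*$. Then $h(X)=\E(Y|X)$ and $\lambda/K\leq|h(X)|\leq KB$. All functions below are evaluated at a fresh input $X$. We first prove
\begin{equation}\label{eq:goal}
\E H(p/h-1)\leq Cd/m.
\end{equation}

Let $\mathcal F_t$ be generated by $X$, the blocks before $t$ and the inputs of block $t$. Put $v_t=\sum a_i^2h(X_i)^2$, or $v_t=\infty$ if $\sigma_t=\infty$. Both $u_t$ and $v_t$ are $\mathcal F_t$-measurable. When $v_t<\infty$, linearity of $h$ gives $\E(h_t|\mathcal F_t)=h$. Since $\xi/\mu\in[K^{-2},K^2]$, the conditional variance of $h_t$ is at most $K^4v_t$, and $K^{-4}v_t\leq\sigma_t^2\leq K^4v_t$. Define
\[
\Omega_t=\{|h_t-h|>A\sigma_t\},\qquad\Delta_t=\min\left(1,\frac{|h_t-h|+A\sigma_t}{u_t}\right).
\]
These bounds and Chebyshev's inequality give
\begin{equation}\label{eq:round}
P(\Omega_t|\mathcal F_t)\leq1/64,\qquad\E\Delta_t^2\leq C\,\E\min(1,v_t/u_t^2).
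\end{equation}

\paragraph{The guesses are rarely too small.}
Let $\omega_t=|h|/u_t$ and $\Phi_t=\omega_t^3\I_{\omega_t>2}$, so that $\Phi_1=0$. Apply Lemma \ref{lem:lev}, conditionally on the earlier blocks, to the pairs $(X_i/u_t(X_i),\omega_t(X_i))$, with $X_0=X$. Its variable $S$ equals $v_t/u_t^2$. Hence, for $\Lambda\geq2$,
\begin{equation}\label{eq:feedback}
\E\Delta_t^2\leq C\big(\Lambda^2d/m+\E\Phi_t/\Lambda\big),
\end{equation}
with $C$ independent of $\Lambda$.

If $u_t$ is doubled, then $\Phi_{t+1}\leq\Phi_t/8$. If it is halved and $\omega_t\leq1$, then $\Phi_{t+1}=0$. If it is halved and $\omega_t>1$, then $|h_t-h|>u_t/2+A\sigma_t$, so $\Omega_t$ holds and $\Delta_t\geq1/2$. In that case $\Phi_{t+1}=8\Phi_t$ when $\omega_t>2$, and $\Phi_{t+1}\leq64$ otherwise. Thus
\[
\Phi_{t+1}\leq\Phi_t/8+8\Phi_t\I_{\Omega_t}+256\Delta_t^2.
\]
Take expectations, use \eqref{eq:round}, and choose $\Lambda$ in \eqref{eq:feedback} to be a large constant. We obtain $\E\Phi_{t+1}\leq\E\Phi_t/2+Cd/m$. Consequently $\E\Phi_t\leq Cd/m$ and
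\begin{equation}\label{eq:delta}
\E\Delta_t^2\leq Cd/m\qquad(1\leq t\leq T).
\end{equation}

\paragraph{The guesses are rarely too large.}
Call round $t$ \emph{coarse} if $u_t>8|h|$, and a \emph{miss} if $u_t>4|h|$ and $u_t$ is doubled. A miss implies $\Delta_t\geq1/4$, so the number $\nu$ of misses satisfies $\E\nu\leq CTd/m$.

The integer $\max(0,\lceil\log_2(u_t/(8|h|))\rceil)$ starts below $T/8$. It decreases by one in each coarse round that is not a miss, and it increases, by one, only at a miss. There are therefore at most $T/8+2\nu$ coarse rounds. Except with probability $Cd/m$, there are at most $T/4$.

In a round that is not coarse, $\min(1,|p_t/h-1|)\leq16\Delta_t$. This is clear when $p_t=h_t$. Otherwise $|h_t|<\max(2A\sigma_t,u_t/16)$, which together with $|h|\geq u_t/8$ forces $\Delta_t\geq1/16$.

At least $T/2$ of the $p_t$ are at least as far from $h$ as $p$ is. If at most $T/4$ rounds are coarse, at least $T/4$ of these $p_t$ come from the other rounds. Hence
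\begin{equation}\label{eq:trunc}
\E\min\big(1,(p/h-1)^2\big)\leq\frac{Cd}m+\frac CT\sum_t\E\Delta_t^2\leq\frac{Cd}m.
\end{equation}

\paragraph{Large overestimates.}
Let $O_t=\{|p_t|>2|h|\}$. On $O_t$ we have $|h_t-h|>|h_t|/2\geq\max(A\sigma_t,u_t/32)$. Thus $P(O_t|\mathcal F_t)\leq1/64$ by \eqref{eq:round}, and $P(O_t)\leq Cd/m$ by \eqref{eq:delta}. The event $|p|>2|h|$ requires $(T+1)/2$ of the $O_t$ to occur. For each such set of rounds, use the second bound for its earliest round and the first bound for the others. This gives
\[
P\{|p|>2|h|\}\leq2^T\,64^{-(T-1)/2}\,\frac{Cd}m\leq\frac{Cd}{mR'}.
\]
On this event $H(p/h-1)\leq R'+1$. Outside it, $H(p/h-1)\leq3\min(1,(p/h-1)^2)$. Together with \eqref{eq:trunc}, this proves \eqref{eq:goal}.

\paragraph{The final rescaling.}
Let $q=p/h$ and $\varepsilon=\E_XH(q-1)$. By \eqref{eq:goal}, $\varepsilon\leq Cd\log R/N$ with probability at least $1-\delta/2$. Condition on $T$ blocks for which this holds. The average $\Psi(\beta)$ of
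\[
W_i\operatorname{sign}(\beta W_i-1)\,\I_{|W_i|\leq2K^2}
\]
is a subgradient of the normalized objective defining $\widehat\beta$, and its variance is at most $C/N$. We have $W_i=\mu q(X_i)/\xi_i$. When $|q(X_i)-1|\leq1/2$, the indicator equals $1$ and the term has conditional mean $\mu q(X_i)\psi'(\beta\mu q(X_i))$. As $\psi'$ is bounded and Lipschitz,
\[
|\E\Psi(\beta)-\mu\psi'(\beta\mu)|\leq C\,\E_X\min(1,|q-1|)\leq C\sqrt\varepsilon\qquad(|\beta\mu-1|\leq1/2).
\]
Let $s=C'(\sqrt\varepsilon+N^{-1/2})$ with $C'$ large. Since $r_N$ is small, $s\leq1/K$. By \eqref{eq:slope} and Chebyshev's inequality, $\Psi((1-s)/\mu)<0<\Psi((1+s)/\mu)$ with probability at least $1-\delta/2$, and then $|\widehat\beta\mu-1|\leq s$. Finally $\widehat g/g^*-1=\widehat\beta\mu(q-1)+(\widehat\beta\mu-1)$, so
\[
\mathcal E(\widehat g)\leq C(\varepsilon+s^2)\leq Cd\log R/N.
\]
This completes the proof of Theorem \ref{th:rate}(a).\qed

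\subsection{Lower bound}\label{sec:lower}
A good predictor must give sizeable predictions on a large set of inputs that avoids every input where the target is tiny. We show that a large set can do this for only exponentially few parameters, so finding one takes a great deal of information.

For $k$ a multiple of $8$, let $\Theta$ be the set of vectors of $\{0,1\}^k$ with $k/2$ ones. We use the following case of the forbidden intersection theorem of Frankl and R\"odl \cite{fr} (see \cite[Theorem 7]{kl}).
\begin{quote}
There is an absolute constant $\alpha>0$ such that, if $S,S'\subset\Theta$ and $\ip\theta z\neq k/8$ for all $z\in S$ and $\theta\in S'$, then $|S||S'|\leq e^{-\alpha k}|\Theta|^2$.
\end{quote}
For $a\in[1/2,3/2]$, the density $f_a(y)=f(y/a)/a$ of $a\xi$ vanishes outside $[0,2K]$. Since $\sqrt f$ is bounded and Lipschitz,
\begin{equation}\label{eq:root}
\|\sqrt{f_a}-\sqrt f\|_\infty\leq C|a-1|.
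\end{equation}
Let $k$ be the largest multiple of $8$ not exceeding $\min(d-2,\log_4R)$. Assume first that $k\geq k_0$, a large constant, and rescale so that $[4^{-k},1]\subset[\lambda,B]$.

\paragraph{The distributions.}
Let $J=\lfloor(d-1)/(k+1)\rfloor$. We use one coordinate vector $e_0$ and $J$ disjoint groups of $k+1$ other coordinates. For $z\in\Theta$, let $x_{j,z}$ equal $(1,z)$ on group $j$ and $0$ elsewhere. Draw $\theta_1,\dots,\theta_J$ independently and uniformly from $\Theta$, and take a linear $g^*$ with
\[
g^*(e_0)=1,\qquad g^*(x_{j,z})=4^{-k}+\frac{\ip{\theta_j}z}k-\frac18.
\]
Put $\pi=\min(1/(2J),c_1k^2/N)$, where $c_1\leq1$ is chosen below. To draw $X$, select each group $j$ with probability $\pi$ and take $x_{j,z}$ with $z$ uniform in $\Theta$. If no group is selected, or if $\ip{\theta_j}z<k/8$, take $e_0$ instead. Then $g^*(X)\in[4^{-k},1]$. Let $P_\theta$ be the resulting law of $(X,Y)$.

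Fix $j$ and the parameters of the other groups. Write $g^*(x_{j,z})=g_0+\tau$, with $g_0=1/8+4^{-k}$ and $\tau=\ip{\theta_j}z/k-1/4$. Hoeffding's inequality for sampling without replacement gives $P_z\{|\tau|\geq s\}\leq2e^{-4ks^2}$. Hence $\E_z\tau^2\leq C/k$ and $\E_z\tau^4\leq C/k^2$. Call $z$ \emph{typical} if $|\tau|\leq1/16$. The proportion $\zeta$ of other points is at most $2e^{-k/64}$.

\paragraph{The information in the sample.}
Let $P'_\theta$ be the law obtained by replacing all atypical points of group $j$ by $e_0$ before drawing $Y$. The total variation distance between $P_\theta^N$ and $(P'_\theta)^N$ is at most $N\pi\zeta\leq2k^2e^{-k/64}$.

Let $Q$ be the law in which no point of group $j$ is replaced and, on that group, $Y/g_0$ has density
\[
\bar f=(1-1/k)f+\I_{[0,2K]}/(2Kk),
\]
all else being unchanged. This law does not depend on $\theta_j$.

At a typical point, $Y/g_0$ has density $f_a$ under $P'_\theta$, with $a=1+\tau/g_0\in[1/2,3/2]$. By \eqref{eq:root}, $(f_a-\bar f)^2\leq C(\tau^2f+\tau^4+k^{-2})$, while $\bar f\geq c(f+1/k)$ on $[0,2K]$. Adding the contributions of typical points, atypical points and $e_0$, which has mass at least $1/2$, we get
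\[
\chi^2(P'_\theta\|Q)\leq C\pi\,\E_z(\tau^2+k\tau^4+1/k)+\pi\zeta+2(\pi\zeta)^2\leq C_2\pi/k,
\]
where $C_2$ does not depend on $c_1$. The density of $(P'_\theta)^N$ with respect to $Q^N$ thus has second moment at most $(1+C_2\pi/k)^N\leq e^{C_2c_1k}$ under $Q^N$.

\paragraph{The risk in one group.}
Let $S_j=\{z\in\Theta:\widehat g(x_{j,z})\geq1/32\}$. Let $E_j$ be the event that $|S_j|\geq|\Theta|/2$ and that no $z\in S_j$ satisfies $\ip{\theta_j}z=k/8$. For each fixed training set, the Frankl--R\"odl theorem shows that $E_j$ holds for a proportion at most $2e^{-\alpha k}$ of the values of $\theta_j$. The Cauchy--Schwarz inequality, for uniform $\theta_j$ and an independent sample from $Q^N$, gives
\[
P(E_j)\leq\big(2e^{(C_2c_1-\alpha)k}\big)^{1/2}+2k^2e^{-k/64}.
\]
This is at most $1/4$ if $c_1=\min(1,\alpha/(2C_2))$ and $k_0$ is large enough.

If $E_j$ fails, there are two cases. If $|S_j|<|\Theta|/2$, at least a quarter of the points are typical and outside $S_j$. They satisfy $\widehat g/g^*\leq1/2$ and contribute at least $\pi\psi(1/2)/4$ to the excess risk. Otherwise, a point of mass at least $\pi2^{-k}$ has $g^*=4^{-k}$ and $\widehat g\geq1/32$. It contributes at least $\pi2^{-k}\psi(4^k/32)$. In both cases, group $j$ contributes at least $c\pi$.

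By Markov's inequality, at least half of the $E_j$ fail with probability at least $1/2$, and then
\[
\mathcal E(\widehat g)\geq cJ\pi\geq c\min(1,dk/N)\geq c\,r_N.
\]
This probability is an average over $\theta$, so the bound holds for some $\theta$.

\paragraph{The case $k<k_0$.}
Here $r_N\leq C\min(1,d/N)$ and Assouad's classical argument suffices. Rescale so that $[1,2]\subset[\lambda,B]$. Let $X$ be uniform on the coordinate vectors, and let the $w_j$ be independent and uniform in $\{1,1+s\}$, where $s=c_2\min(1,\sqrt{d/N})$. By \eqref{eq:root}, changing one $w_j$ changes the law of an observation by at most $Cs^2/d$ in squared Hellinger distance. For $c_2$ small, it changes the law of the sample by at most $1/10$ in total variation. Hence $|\widehat g(e_j)-w_j|\geq s/2$ with probability at least $9/20$. With probability at least $4/15$, this holds for at least a quarter of the indices, and then $\mathcal E(\widehat g)\geq cs^2$. This proves Theorem \ref{th:rate}(b).\qed

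\subsection{Classes of functions}\label{sec:classes}
We now drop model \eqref{eq:model} and consider any class $G$ of real functions on a space $\mathcal X$.\footnote{As usual, the infima and selections used below are assumed measurable. This is automatic for countable $\mathcal X$, and for linear functions, where they can be taken semialgebraic.} Fix $\eta\in(0,1)$. We say that $g$ \emph{$\eta$-fits} a pair $(x,y)$ if $y\neq0$ and $l(g(x),y)\leq\eta$.

The class $G$ is \emph{$\eta$-learnable} if, for all $\varepsilon,\delta\in(0,1)$, there are a sample size $N$ and a rule such that
\[
P\{L(\widehat g)\leq L(g)+\varepsilon\}\geq1-\delta
\]
for every law of $(X,Y)$ and every $g\in G$ that $\eta$-fits $(X,Y)$ almost surely. The least such $N$ is denoted by $N_G(\eta,\varepsilon,\delta)$. The errors of $g$ may be systematic, and there is no bound on $G$ or on $Y$.

We need two parameters. The first is a relative version of the scale-sensitive dimensions of \cite{abch}. Call two nonzero numbers $a,a'$ \emph{$\gamma$-separated} if $|a-a'|\geq8\gamma\max(|a|,|a'|)$. Let $V(\gamma)$ be the supremum of the integers $k$ for which there are inputs $x_1,\dots,x_k$ and $\gamma$-separated pairs $(a_i,a_i')$ such that, for every choice of $y_i\in\{a_i,a_i'\}$, some $g\in G$ $\gamma$-fits all the $(x_i,y_i)$.

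The second is a one-sided version of the star numbers of \cite{hy,frsx}. For $M\geq1$, an \emph{$(\eta,M)$-star} of size $k$ consists of pairs $(x_i,y_i)_{1\leq i\leq k}$ and models $g_0,\dots,g_k\in G$ with the following properties: $g_0$ $\eta$-fits all the pairs, and each $g_i$, $i\geq1$, $\eta$-fits the pairs of index $j\neq i$ and satisfies
\[
0<|g_i(x_i)|\leq|y_i|/M.
\]
Let $s(\eta,M)$ be the supremum of the sizes of such stars.

\subsection{Learnability}
\begin{theorem}\label{th:char}
A class $G$ is $\eta$-learnable if and only if $V(\gamma)<\infty$ for every $\gamma\in(0,\eta]$ and $s(\eta,M)<\infty$ for some $M\geq1$.
\end{theorem}

The second condition does not follow from a finite VC-dimension. It fails, for example, for the functions from $\mathbb N$ to $(0,1]$ that differ from $1$ at no more than one point.

\begin{proof}
\emph{Necessity of the first condition.} Suppose $V(\gamma)\geq2N$. Take the uniform law on $2N$ pairs as in the definition, with independent uniform choices of the $y_i$. Every $p$ satisfies $l(p,a_i)+l(p,a_i')\geq8\gamma$, and each pair is unobserved with probability at least $1/2$. The risk of any rule for the loss $\min(l,8\gamma)$ thus has expectation at least $2\gamma$. It exceeds $3\gamma/2$ with probability at least $1/13$, although some $g\in G$ $\gamma$-fits the law. So $N_G(\eta,\gamma/2,1/14)>N$.

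\emph{Necessity of the second condition.} Put $\kappa=1-\eta$. We prove that
\begin{equation}\label{eq:starlower}
s(\eta,8k/\kappa)\geq k\quad\Longrightarrow\quad N_G(\eta,\kappa/2,\kappa/16)>\kappa k/16.
\end{equation}
Let $P_0$ be uniform on the pairs of such a star, and suppose that a rule succeeds with $N\leq\kappa k/16$. Under $P_0$, its risk is at most $1-\kappa/2$ with probability at least $3/4$. In that case $|\widehat g(x_i)|\geq\kappa|y_i|/4$ for a proportion at least $\kappa/4$ of the indices. For some $i$, this inequality therefore has probability at least $3\kappa/16$.

Let $P_i$ be obtained from $P_0$ by replacing $y_i$ with $g_i(x_i)$. The laws of the two samples differ by at most $N/k$ in total variation, so the same inequality has probability at least $\kappa/8$ under $P_i$. It then implies $L(\widehat g)\geq(2k-1)/k\geq1$, whereas $g_i$ $\eta$-fits $P_i$. This contradiction proves \eqref{eq:starlower}.

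\emph{Sufficiency: a lower bound on the target.} Let $s=s(\eta,M)<\infty$, and let $g\in G$ $\eta$-fit $(X,Y)$. From $N_1$ observations, define
\[
\widehat\lambda(x)=\inf\{|g'(x)|:\ g'\in G\ \eta\text{-fits these observations},\ g'(x)\neq0\}.
\]
For a fresh pair, $\widehat\lambda(X)\leq|g(X)|\leq2|Y|$ almost surely. So every prediction of magnitude at most $2M\widehat\lambda(X)$ has loss at most $5M$.

Call the pair \emph{good} if $\widehat\lambda(X)\geq|Y|/M$. Among $N_1+1$ observations, those that are not good with respect to the others form a star with $g_0=g$. By exchangeability, a fresh pair is good except with probability at most $s/(N_1+1)$. At a good pair, $g(X)$ belongs to
\[
\Gamma(X)=\{p:\widehat\lambda(X)\leq|p|\leq2M\widehat\lambda(X)\}.
\]

\emph{Sufficiency: a finite cover.} Fix $\gamma\leq\eta$ and $n$ inputs $x_i$ with $0<\widehat\lambda(x_i)<\infty$. Consider the models whose value at each $x_i$ lies in $\Gamma(x_i)$. Round these values towards zero to the grid $\pm\widehat\lambda(x_i)(1+\gamma)^j$, $j\geq0$. Each coordinate then takes at most $b=b(M,\gamma)$ values, and each model $\gamma$-fits its rounding. Let $F$ be a maximal set of rounded vectors any two of which are $\gamma$-separated in some coordinate. We claim that
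\begin{equation}\label{eq:cover}
\log|F|\leq\big(1+V(\gamma)\log_2(1+nb^2)\big)\log(3nb^2).
\end{equation}

The counting argument is that of \cite{abch}. A \emph{cube} of $F'\subset F$ is a possibly empty set of coordinates, with a separated pair of grid values for each, such that all combinations occur in $F'$. We show by induction that $|F'|\geq(3nb^2)^j$ implies at least $2^j$ cubes, the case $j=0$ being clear. Form at least $|F'|/3$ disjoint pairs of vectors. At least $(3nb^2)^{j-1}$ pairs are separated in the same coordinate by the same two values. Their members form two subsets, each constant in that coordinate and each with at least $2^{j-1}$ cubes. A cube common to both yields a further cube of $F'$ by adding the coordinate, which completes the induction. Cubes have at most $V(\gamma)$ coordinates, so there are at most $(1+nb^2)^{V(\gamma)}$ of them. This gives \eqref{eq:cover}.

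If the $n$ inputs come from good pairs, maximality of $F$ provides a vector within $18\gamma M\widehat\lambda(x_i)$ of $g(x_i)$ for all $i$. Its losses exceed those of $g$ by at most $36\gamma M$.

\emph{Sufficiency: the rule.} Take $n-1$ new observations. To predict at $x$, insert $x$ at position $i$ of their list and build $F$ from the $n$ inputs. Run the exponentially weighted average forecaster with the experts $F$ on the first $i-1$ pairs, and record its prediction at position $i$. Record $0$ if $F$ is empty or undefined. Output the average of these predictions over $i=1,\dots,n$.

For convex losses in $[0,5M]$, the average regret of this forecaster is at most $5M\sqrt{\log|F|/(2n)}$ \cite[Theorem 2.2]{cbl}. For each $i$, the list including the test pair is i.i.d. Writing $\ell_n$ for the right hand side of \eqref{eq:cover}, we obtain by convexity
\[
\E L(\widehat g)\leq L(g)+36\gamma M+5M\sqrt{\frac{\ell_n}{2n}}+\frac{5Mns}{N_1+1}.
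\]
Choose $\gamma$, then $n$, then $N_1$, to make this at most $L(g)+\varepsilon/4$. Since $L(g)\leq1$, Markov's inequality gives $L(\widehat g)\leq L(g)+\varepsilon/2$ with probability at least $\varepsilon/6$. Repeat the construction independently $\lceil6\varepsilon^{-1}\log(2/\delta)\rceil$ times and select the best predictor on a validation sample. All the losses are at most $5M$, so Hoeffding's inequality applies to this selection. Altogether,
\begin{equation}\label{eq:starupper}
N_G(\eta,\varepsilon,\delta)\leq C\,(1+s(\eta,M))(1+V(\gamma))^2,
\end{equation}
where $\gamma$ and $C$ depend only on $\eta,M,\varepsilon,\delta$.
\end{proof}

\begin{corollary}
Let $G$ be the class of linear functions on $\mathbb R^d$, $d\geq2$, and let $\kappa=1-\eta$. For $\varepsilon\leq\kappa/2$ and $\delta\leq\kappa/16$,
\[
\frac\kappa{16}\left\lfloor e^{\eta^2(d-1)/4}\right\rfloor\leq N_G(\eta,\varepsilon,\delta)\leq C(\eta,\varepsilon,\delta)\,d^2\,(1+8/\kappa)^d.
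\]
\end{corollary}
\begin{proof}
Any $d+1$ inputs satisfy a nontrivial relation $\sum\alpha_ix_i=0$. If they met the definition of $V(\gamma)$, two opposite choices of targets would give $g,g'\in G$ with $\sum\alpha_i(g-g')(x_i)>0$, which is impossible. So $V(\gamma)\leq d$. In an $(\eta,2/\kappa)$-star, the vectors $(g_i(x_j)/y_j)_j$, $i\geq1$, lie in a space of dimension at most $d$. In the supremum norm, they have length at most $2$ and mutual distances at least $\kappa/2$. Comparing volumes gives $s(\eta,2/\kappa)\leq(1+8/\kappa)^d$, and \eqref{eq:starupper} yields the upper bound.

For the lower bound we use nearly orthogonal vectors, as in the work on misspecified linear models in reinforcement learning \cite{dkwy,lsw}. Let $k\leq e^{\eta^2(d-1)/4}$. Hoeffding's inequality and a union bound, applied to normalized random sign vectors, give unit vectors $z_1,\dots,z_k\in\mathbb R^{d-1}$ with $|\ip{z_i}{z_j}|\leq\eta$ for $i\neq j$. Take $x_i=(1,z_i)$, $y_i=1$, $g_0(t,z)=t$ and $g_i(t,z)=t-(1-1/M)\ip{z_i}z$. This is an $(\eta,M)$-star for every $M$, and \eqref{eq:starlower} applies.
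\end{proof}

The distributions in this lower bound have targets in $\{\kappa/(8k),1\}$. For fixed $\eta$, a range $R$ thus already forces $c\min(R,e^{\eta^2(d-1)/4})$ observations, against $O(d\log R)$ under model \eqref{eq:model}. Under the MAE, the usual VC bound for clipped linear functions learns these same distributions from $O(d/\varepsilon^2)$ observations.

\section{Conclusion}
For linear regression under the MAPE with regular multiplicative noise, the range of the target costs exactly a factor $\min(d,\log R)$. In particular no bound on the target is needed, provided uncertain predictions are set to zero. For a general class, a lower bound on the target can be learned from the data when a star number is finite, and learning is impossible otherwise. This parameter, which the VC-dimension does not control, also shows that the MAPE is far more sensitive to misspecification than the MAE.

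Theorem \ref{th:rate} concerns bounded noise and a fixed confidence level. Whether the same rate holds for unbounded noise, such as log-normal noise, and how it depends on $\delta$, remain open.

\end{document}
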